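\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}_{\prec}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\begin{document}
\title{The Strong Fractional Entropy Inequality for Arbitrary Families: Equality Conditions and Optimal Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong fractional inequality of Madiman and Tetali (2010) bounds the joint entropy of $n$ random variables by conditional entropies indexed by a weighted family of sets. Jakhar \emph{et al.} (2026) found its equality conditions and a stability bound for the family of all $k$-element sets. We treat every family and every fractional partition, for random variables with finite alphabets. The family induces a partial order, and equality holds exactly for the Bayesian networks on that order. Unless it vanishes identically, the gap lies between two positive multiples of the relative entropy distance to these networks, and we determine both optimal constants. The resulting stability bound can lose a factor linear in $n$. We construct families for which this factor cannot be lowered to $n^{1-\eta}$, for any fixed $\eta>0$, even if only closeness in total variation is required. We also describe the finite sets that attain equality in the associated projection inequalities.
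\end{abstract}

\section{Introduction}
Many counting arguments rest on bounding a joint entropy by the entropies of subcollections~\cite{Radhakrishnan03}. The basic bounds of this kind are due to Han~\cite{Han78} and Shearer~\cite{ChungGFS86}, and they imply the Loomis--Whitney inequality~\cite{LoomisW49}. Madiman and Tetali~\cite{MadimanT10} proved two weighted versions. The \emph{weak} one uses unconditional entropies. The \emph{strong} one, which extends an inequality of Kahn~\cite{Kahn01}, conditions each subcollection on all the variables that precede it.

The weak inequality is tight only for independent variables, provided that the family separates the indices. Ellis \emph{et al.}~\cite[Lemma~9]{EllisFKY16} used its gap to bound the mutual information between one variable and the rest, and deduced stability for the uniform cover inequality. Jakhar \emph{et al.}~\cite{JakharKCP25} studied equality and stability in the weak inequality for submodular functions.

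The closest work to ours is that of Jakhar, Kurri, Chillara and Prabhakaran~\cite{JakharKCP26} on the strong inequality. They wrote its gap as a sum of conditional mutual informations. For the uniformly weighted family of all $k$-element sets, $2\le k\le n-1$, they showed that the gap vanishes exactly when $X_2,\dots,X_n$ are conditionally independent given $X_1$, and that it controls a measure of their conditional dependence. These two conclusions use the symmetry of that family.

Here we remove the restriction on the family and on the weights. For random variables with finite alphabets, we prove the following.
\begin{itemize}[leftmargin=*]
\item Each family defines a partial order on the indices. Equality in the strong inequality holds if and only if the distribution factorizes along this order; for fractional coverings there is one further condition (Corollary~\ref{cor:equality}). A decomposition over antichains (Theorem~\ref{thm:decomposition}) determines all upper and lower bounds on the gap by nonnegative combinations of the defects in this factorization (Theorem~\ref{thm:main}). In particular, we obtain the two optimal constants that compare the gap with the relative entropy distance to the equality cases, for every fractional partition whose gap is not identically zero (Corollary~\ref{cor:stability}).
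\item Let $\sigma$ be the least positive weight with which the family separates a pair of indices, in the sense of \eqref{eq:constants}. A gap of $o(\sigma/n)$ forces closeness to an equality case in total variation. For every $\eta>0$, we construct families and distributions with gap at most $\sigma n^{-1+\eta}$ at distance at least $1/4$ from every equality case (Theorem~\ref{thm:TV}).
\item For every fractional partition, we characterize the finite sets that attain equality in the corresponding strong projection inequality (Theorem~\ref{thm:projection}). This extends \cite[Theorem~5]{JakharKCP26}, which concerns the Loomis--Whitney family.
\end{itemize}

\section{Preliminaries}
\textit{Notation}: We follow \cite{JakharKCP26} where possible. Write $[a:b]=\{a,\dots,b\}$. For nonempty $S\subseteq[1:n]$, put $(<S)=[1:\min S-1]$ and
\begin{align}
\hat S=S\cup(<S).
\end{align}
We abbreviate $X_{[1:i-1]}$ to $X_{<i}$. Random variables have finite alphabets, $P$ is the distribution of $X_{[1:n]}$, and logarithms are binary. Relative entropy is denoted by $D(P\|Q)$, and $\dTV(P,Q)=\frac12\sum_x|P(x)-Q(x)|$.

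Let $\cF$ be a family of nonempty subsets of $[1:n]$. A weight function $\gamma:\cF\to(0,\infty)$ is a \emph{fractional covering} if $\sum_{S\ni i}\gamma(S)\ge1$ for every $i$. It is a \emph{fractional partition} if all these sums equal $1$. Sets of weight zero are always discarded.

\begin{theorem}[\!\!\cite{MadimanT10}]\label{thm:MT}
Every fractional covering $\gamma$ on $\cF$ satisfies
\begin{align}\label{eq:strong}
H(X_{[1:n]})\le\sum_{S\in\cF}\gamma(S)H(X_S\mid X_{<S}).
\end{align}
\end{theorem}

For a fractional partition, let $\Gap(\cF,\gamma)$ be the right side of \eqref{eq:strong} minus the left side. The sets $\hat S$ appear in the proof of \eqref{eq:strong} by Balister and Bollob\'as~\cite{BalisterB12}. We use them to define an order.

\begin{definition}\label{def:order}
Write $j\prec i$ if $j<i$ and every set $\hat S$, $S\in\cF$, that contains $i$ also contains $j$. Put $\pa(i)=\{j:j\prec i\}$ and $\pa^+(i)=\pa(i)\cup\{i\}$. Let $\cA$ be the collection of antichains of $\prec$ with at least two elements. For $T\in\cA$, set
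\begin{align}\label{eq:kappa}
\kappa(T)=\sum_{\substack{S\in\cF:\ \min T\notin\hat S,\\ \hat S\cap T\ne\emptyset}}\gamma(S).
\end{align}
\end{definition}

For $j<i$, the relation $j\prec i$ fails exactly when some member of $\cF$ starts before $j$, skips $j$, and contains $i$. The relation is transitive, it does not depend on the weights, and $1\prec i$ for all $i>1$. By definition,
\begin{align}\label{eq:downset}
i\in\hat S\quad\Longrightarrow\quad\pa^+(i)\subseteq\hat S.
\end{align}
Also, $\kappa(T)>0$ for all $T\in\cA$. The collection $\cA$ is empty exactly when every member of $\cF$ is an interval, and then the gap is identically zero by the chain rule.

\begin{definition}
Let $\cP$ be the set of distributions of the form $Q(x)=\prod_{i=1}^nq_i(x_i\mid x_{\pa(i)})$, where the $q_i$ are probability kernels. The \emph{defect} of $P$ at $i$ is
\begin{align}
\delta_i=I(X_i;X_{[1:i-1]\setminus\pa(i)}\mid X_{\pa(i)}).
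\end{align}
\end{definition}

For such a $Q$, the divergence $D(P\|Q)$ equals $\sum_i\delta_i$ plus the sum of the conditional divergences of $P_{X_i|X_{\pa(i)}}$ from $q_i$. This gives the standard identity
\begin{align}\label{eq:distance}
D(P\|\cP):=\min_{Q\in\cP}D(P\|Q)=\sum_{i=1}^n\delta_i.
\end{align}
Bayesian networks on a partial order are the lattice conditional independence models of Andersson and Perlman~\cite{AnderssonP93,AnderssonMPT95}. Under such a model, entropy is known to be modular on the lattice of down-sets; see~\cite[Section~4.2]{CainesMSW21}.

\section{Optimal Stability and Equality Conditions for Arbitrary Families}
Unless a covering is mentioned, $\gamma$ is an arbitrary fractional partition on $\cF$. We begin with a decomposition, from which the stability bounds and the equality conditions will follow.

\begin{theorem}\label{thm:decomposition}
The following hold for all $X_1,\dots,X_n$.
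\begin{enumerate}[leftmargin=*]
\item $\Gap(\cF,\gamma)$ equals
\begin{align}\label{eq:decomposition}
\sum_{S\in\cF}\gamma(S)\sum_{j\notin\hat S}I(X_j;X_{S\cap[j+1:n]}\mid X_{<j}).
\end{align}
\item There are numbers $\mu(T)\ge0$, $T\in\cA$, depending only on $P$ and $\prec$, such that
\begin{align}
\delta_i&=\sum_{T\in\cA:\ i\in T\setminus\{\min T\}}\mu(T)\quad\text{for all }i,\label{eq:mudelta}\\
\Gap(\cF,\gamma)&\ge\sum_{T\in\cA}\kappa(T)\mu(T).\label{eq:mugap}
\end{align}
\end{enumerate}
\end{theorem}

The inner sum in \eqref{eq:decomposition} is a directed information~\cite{Massey90}. The identity in \cite[Theorem~3, Part~1]{JakharKCP26} has one term for each index that $S$ contains, whereas \eqref{eq:decomposition} has one for each index that $S$ skips. Part~2 comes from slicing the terms with a common $j$ into level sets.

The slicing adapts an idea of Abo Khamis, Kolaitis, Ngo and Suciu~\cite[Lemma~3.10]{AboKhamisKNS19}; see also~\cite{Hannula23}. They bound a polymatroid from below by a nonnegative combination of step functions while preserving its values on the singletons and on the full set. In our setting the initial segments and the sets $\pa^+(i)$ must be controlled as well. Appendix~\ref{app:decomposition} contains a self-contained proof.

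Our main theorem identifies all bounds on the gap by nonnegative combinations of the defects. For $i\in[1:n]$, put
\begin{align}
\theta_i=\sum_{S\in\cF:\ i\in S,\ [1:i]\not\subseteq\hat S}\gamma(S).
\end{align}

\begin{theorem}\label{thm:main}
Let $\lambda_1,\dots,\lambda_n\ge0$.
\begin{enumerate}[leftmargin=*]
\item The inequality $\Gap(\cF,\gamma)\ge\sum_i\lambda_i\delta_i$ holds for all $X_1,\dots,X_n$ if and only if
\begin{align}\label{eq:criterion}
\sum_{i\in T\setminus\{\min T\}}\lambda_i\le\kappa(T)\quad\text{for every }T\in\cA.
\end{align}
\item The inequality $\Gap(\cF,\gamma)\le\sum_i\lambda_i\delta_i$ holds for all $X_1,\dots,X_n$ if and only if $\lambda_i\ge\theta_i$ for every $i$.
\end{enumerate}
\end{theorem}

The extremal distributions for Part~1 copy one random bit across an antichain. Those for Part~2 consist of a single parity check. The proof is in Appendix~\ref{app:main}. In the language of Kenig and Suciu~\cite{KenigS18}, Part~1 is an approximate implication between conditional independence statements, with its exact range of coefficients.

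When $\cA\ne\emptyset$, define $\theta=\max_i\theta_i\le1$ and
\begin{align}\label{eq:constants}
c=\min_{T\in\cA}\frac{\kappa(T)}{|T|-1},\qquad
\sigma=\min_{T\in\cA:\,|T|=2}\kappa(T).
\end{align}

\begin{corollary}\label{cor:stability}
Suppose that some member of $\cF$ is not an interval. Then
\begin{align}\label{eq:twosided}
c\,D(P\|\cP)\le\Gap(\cF,\gamma)\le\theta\,D(P\|\cP).
\end{align}
Each bound is attained by $\{0,1\}$-valued variables with a positive gap, so neither constant can be improved. Moreover, $0<\sigma/(n-2)\le c\le\sigma$.
\end{corollary}

\begin{corollary}\label{cor:equality}
Let $\cF$ be any family of nonempty subsets of $[1:n]$.
\begin{enumerate}[leftmargin=*]
\item For a fractional partition, equality holds in \eqref{eq:strong} if and only if $P\in\cP$.
\item For a fractional covering, equality holds in \eqref{eq:strong} if and only if $P\in\cP$ and $X_i$ is almost surely a function of $X_{\pa(i)}$ whenever $\sum_{S\ni i}\gamma(S)>1$.
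\item Every partial order on $[1:n]$ that is contained in the usual order and has least element $1$ arises as $\prec$ from some fractional partition.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:corollaries}. No positivity of $P$ is assumed. This matters because the identity in \cite[Theorem~3, Part~1]{JakharKCP26} gives one conditional independence of $X_i$ for each $S\ni i$, and conditioning sets cannot in general be intersected when $P$ has zeros.

\begin{example}[All $k$-element sets]\label{ex:han}
Let $2\le k\le n-1$, and give every $k$-element set the weight $1/\binom{n-1}{k-1}$. Then $\pa(i)=\{1\}$ for $i\ge2$, so Corollary~\ref{cor:equality} contains \cite[Corollary~2]{JakharKCP26}. Keeping only the sets $S\ni1$ in \eqref{eq:decomposition} gives \cite[Corollary~1]{JakharKCP26}. Here $D(P\|\cP)$ is the conditional total correlation of $X_2,\dots,X_n$ given $X_1$, and
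\begin{align}
c=\frac{n-k}{(n-1)(n-2)},\qquad\theta=1-\tbinom{n-1}{k-1}^{-1}.
\end{align}
Indeed, the sets that contain $1$ and omit $\min T$ have total weight $\frac{n-k}{n-1}$. A random element other than $1$ of a random such set is uniform on $n-2$ indices, so a fraction at least $\frac{|T|-1}{n-2}$ of these sets meet $T$. The resulting bound on $\kappa(T)$ is exact for $T=[2:n]$. For $\theta$, note that every index lies in an interval of size $k$, and that only one $k$-element set has $\hat S=[1:n]$.
\end{example}

\begin{example}[Cyclic intervals]
Let $2\le k\le n-1$, and give each of the $n$ cyclic intervals of size $k$ the weight $1/k$. Only the sets
\[
W_a=[1:a]\cup[n-k+a+1:n],\quad a\in[1:k-1],
\]
affect the order. Thus $\pa(i)=[1:i-1]$ for $i\le n-k+1$. For larger $i$ and $2\le j<i$, the set $W_a$ with $a=\max\{1,j-n+k\}$ contains $i$ and omits $j$, so $\pa(i)=\{1\}$. Equality therefore holds exactly when
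\[
X_{[2:n-k+1]},\ X_{n-k+2},\ \dots,\ X_n
\]
are conditionally independent given $X_1$. In contrast to Example~\ref{ex:han}, this condition depends on $k$. Every $T\in\cA$ has $|T|\le k$ and $\kappa(T)\ge1/k$, with equality in both for $T=\{2\}\cup[n-k+2:n]$. Hence $c=\frac1{k(k-1)}$.
\end{example}

\begin{remark}
Theorem~\ref{thm:decomposition} and the sufficiency parts of Theorem~\ref{thm:main} use only the submodularity of entropy. Consequently, $c\sum_i\delta_i\le\Gap(\cF,\gamma)\le\theta\sum_i\delta_i$ also holds for differential entropy when all subset entropies are finite.
\end{remark}

\section{The Limit of Stability in Total Variation}
Corollary~\ref{cor:stability} and Pinsker's inequality give
\begin{align}\label{eq:pinsker}
\min_{Q\in\cP}\dTV(P,Q)^2\le\frac{\ln2}{2}\cdot\frac{n-2}{\sigma}\,\Gap(\cF,\gamma).
\end{align}
The factor $n-2$ might seem to be caused by the use of relative entropy. For instance, copying a rare bit across a large antichain multiplies $D(P\|\cP)$ by a large factor, while $P$ stays close to a point mass. The next theorem shows that, over all families, the power of $n$ in \eqref{eq:pinsker} is nevertheless correct.

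\begin{theorem}\label{thm:TV}
For every $\eta>0$ there are arbitrarily large $n$, a family $\cF$ of subsets of $[1:n]$ with a fractional partition $\gamma$, and random variables $X_1,\dots,X_n$ such that
\begin{align}
\Gap(\cF,\gamma)\le\sigma n^{-1+\eta},
\end{align}
while $\dTV(P,Q)\ge\frac14$ for every $Q\in\cP$.
\end{theorem}

In particular, there is no bound on the total variation distance to the equality cases that holds for all families, depends only on $\Gap(\cF,\gamma)/\sigma$, and tends to zero with this ratio.

The construction deletes a small set from a product space. The deleted set is chosen so that almost every point is cut off from a partner point inside a suitable subcube. Further variables record the connected components of these subcubes. They add nothing to the gap, but no member of $\cP$ can reproduce all of them at once. Appendix~\ref{app:TV} gives the details.

\section{Application to Strong Projection Inequalities}
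Let $K\subseteq\mathbb R^n$ be finite and nonempty. For $S\in\cF$, put
\begin{align}
n_S^{\max}=\max_{x\in K}\big|\{z_S:z\in K,\ z_{<S}=x_{<S}\}\big|.
\end{align}
Applying \eqref{eq:strong} to a uniformly random point of $K$ gives
\begin{align}\label{eq:projection}
|K|\le\prod_{S\in\cF}(n_S^{\max})^{\gamma(S)}.
\end{align}
For the family of all $(n-1)$-element sets, this is the finite form of an inequality of Balister and Bollob\'as~\cite{BalisterB12}, as stated in \cite[Theorem~4]{JakharKCP26}.

\begin{definition}
The set $K$ is a \emph{$\prec$-box} if there are positive integers $\ell_1,\dots,\ell_n$ and sets $A_i(x_{\pa(i)})\subseteq\mathbb R$, each of cardinality $\ell_i$, such that
\[
K=\{x\in\mathbb R^n:x_i\in A_i(x_{\pa(i)})\text{ for all }i\}.
\]
\end{definition}

\begin{theorem}\label{thm:projection}
Let $\gamma$ be a fractional partition on $\cF$, and let $K\subseteq\mathbb R^n$ be finite and nonempty.
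\begin{enumerate}[leftmargin=*]
\item Equality holds in \eqref{eq:projection} if and only if $K$ is the support of some $Q=\prod_iq_i\in\cP$ such that, for each $S\in\cF$, the product $\prod_{i\in S}q_i(x_i\mid x_{\pa(i)})$ is constant on $K$.
\item Every $\prec$-box attains equality. If the indicator vectors of the members of $\cF$ span $\mathbb R^n$, no other set does.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:projection}. The families of Example~\ref{ex:han} satisfy the spanning condition. For each of them, the extremal sets are therefore those whose nonempty slices over $x_1$ are boxes with common side cardinalities. The case $k=n-1$ is \cite[Theorem~5]{JakharKCP26}.

\begin{example}
The spanning condition cannot be dropped. Give weight $\frac12$ to each of $\{1,2\}$, $\{1,3\}$, $\{2,4\}$ and $\{3,4\}$, and let
\[
K=\{(0,a,b,0):a,b\in\{0,1\}\}\cup\{(1,0,0,0),(1,0,0,1)\}.
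\]
The four values of $n_S^{\max}$ are $3,3,2,2$, so both sides of \eqref{eq:projection} equal $6$. The two slices over $x_1$ have different cardinalities, so $K$ is not a $\prec$-box.
\end{example}

\appendices

\section{Proof of Theorem~\ref{thm:decomposition}}\label{app:decomposition}
For $A\subseteq[1:n]$ and $j\notin A$, define
\begin{align}
\phi_j(A)=I(X_j;X_{A\cap[j+1:n]}\mid X_{<j}).
\end{align}
On the sets that avoid $j$, the function $\phi_j$ is nonnegative and nondecreasing.

\emph{Proof of Part 1).} Fix $A$, and put $u_j=H(X_{A\cup[1:j]})-H(X_{[1:j]})$. Then $u_0=H(X_A)$ and $u_n=0$. The difference $u_{j-1}-u_j$ equals $H(X_j\mid X_{<j})$ if $j\in A$, and it equals $\phi_j(A)$ otherwise. Hence
\begin{align}
H(X_A)=\sum_{j\in A}H(X_j\mid X_{<j})+\sum_{j\notin A}\phi_j(A).
\end{align}
Take $A=\hat S$ and subtract the chain rule expansion of $H(X_{<S})$. This gives
\begin{align}\label{eq:oneset}
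H(X_S\mid X_{<S})-\sum_{i\in S}H(X_i\mid X_{<i})=\sum_{j\notin\hat S}\phi_j(\hat S).
\end{align}
Multiply by $\gamma(S)$ and sum over $S$. The left side becomes $\Gap(\cF,\gamma)$ because $\gamma$ is a fractional partition. The right side becomes \eqref{eq:decomposition}, since $\hat S$ and $S$ have the same elements above any $j\notin\hat S$.

\emph{Proof of Part 2).} Suppose that $j<i$ and $j\not\prec i$, so that $j\notin\pa^+(i)$. Consider the half-open interval
\begin{align}
\Lambda_{j,i}=\big[\phi_j(\pa(i)),\ \phi_j(\pa^+(i))\big)\subseteq[0,\infty).
\end{align}
Its length is $|\Lambda_{j,i}|=I(X_j;X_i\mid X_{[1:j-1]\cup\pa(i)})$. Expanding $\delta_i$ by the chain rule, in increasing order of $j$, we obtain
\begin{align}\label{eq:lengths}
\delta_i=\sum_{j<i:\ j\not\prec i}|\Lambda_{j,i}|.
\end{align}
For $j\in[1:n]$ and $s\ge0$, let
\begin{align}
T_j(s)=\{j\}\cup\{i>j:\ j\not\prec i,\ s\in\Lambda_{j,i}\}.
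\end{align}

We claim that $T_j(s)$ is an antichain. Its minimum $j$ is incomparable with its other elements by construction. If two other elements satisfied $i\prec i'$, then $\pa^+(i)\subseteq\pa(i')$ by transitivity. This would give the contradiction
\begin{align}
s<\phi_j(\pa^+(i))\le\phi_j(\pa(i'))\le s.
\end{align}

For $T\in\cA$, let $\mu(T)$ be the Lebesgue measure of $\{s\ge0:T_{\min T}(s)=T\}$. It is finite because $|T|\ge2$. For $j<i$ with $j\not\prec i$, the sum of $\mu(T)$ over the antichains with $\min T=j$ and $i\in T$ is $|\Lambda_{j,i}|$. If $j\prec i$, there is no such antichain. Thus \eqref{eq:lengths} gives \eqref{eq:mudelta}.

Now fix $S\in\cF$ and $j\notin\hat S$. If $\hat S$ contains some $i\in T_j(s)$, then $i\ne j$ and
\begin{align}
s<\phi_j(\pa^+(i))\le\phi_j(\hat S),
\end{align}
where the second inequality uses \eqref{eq:downset}. Therefore
\begin{align}
\sum_{\substack{T\in\cA:\ \min T=j,\\ \hat S\cap T\ne\emptyset}}\mu(T)\le\phi_j(\hat S).
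\end{align}
Multiply by $\gamma(S)$, and sum over $S\in\cF$ and $j\notin\hat S$. By \eqref{eq:kappa}, the left side becomes $\sum_T\kappa(T)\mu(T)$. By Part~1, the right side becomes the gap. This proves \eqref{eq:mugap}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Proof of Part 1).} If \eqref{eq:criterion} holds, then
\begin{align}
\sum_i\lambda_i\delta_i&=\sum_{T\in\cA}\mu(T)\sum_{i\in T\setminus\{\min T\}}\lambda_i\label{eq:B1}\\
&\le\sum_{T\in\cA}\mu(T)\kappa(T)\le\Gap(\cF,\gamma),\label{eq:B2}
\end{align}
where \eqref{eq:B1} uses \eqref{eq:mudelta}, and \eqref{eq:B2} uses \eqref{eq:criterion} and \eqref{eq:mugap}.

For the converse, fix $T\in\cA$ and a uniform bit $Z$. Let $X_i=Z$ for $i\in T$, and $X_i=0$ otherwise. For $i\in T$, the set $\pa(i)$ is disjoint from $T$. Hence $\delta_i=1$ for $i\in T\setminus\{\min T\}$, and all other defects vanish. A mutual information in \eqref{eq:decomposition} equals $1$ when $j=\min T$ and $\hat S$ meets $T$, and it equals $0$ otherwise. Thus $\Gap(\cF,\gamma)=\kappa(T)$. For these variables, the asserted inequality is the constraint \eqref{eq:criterion} for $T$.

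\emph{Proof of Part 2).} As in \cite[Theorem~3, Part~1]{JakharKCP26}, the chain rule expresses $\Gap(\cF,\gamma)$ as
\begin{align}\label{eq:byi}
\sum_{i}\sum_{S\ni i}\gamma(S)\big[H(X_i\mid X_{\hat S\cap[1:i-1]})-H(X_i\mid X_{<i})\big].
\end{align}
The bracket vanishes if $[1:i]\subseteq\hat S$. In every case it is at most $\delta_i$, by \eqref{eq:downset}. Hence $\Gap(\cF,\gamma)\le\sum_i\theta_i\delta_i$, which proves sufficiency.

For necessity, we need only consider an index $i$ with $\theta_i>0$. Then $\pa(i)\ne[1:i-1]$. Let $X_1,\dots,X_{i-1}$ be independent uniform bits, let $X_i$ be their sum modulo $2$, and let the remaining variables be $0$. We have $\delta_i=1$, and all other defects vanish. By \eqref{eq:byi}, the gap equals $\theta_i$. This forces $\lambda_i\ge\theta_i$.\hfill$\square$

\section{Proofs of Corollaries~\ref{cor:stability} and~\ref{cor:equality}}\label{app:corollaries}
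\emph{Proof of Corollary~\ref{cor:stability}.} Apply Theorem~\ref{thm:main} with all $\lambda_i=c$ in Part~1 and all $\lambda_i=\theta$ in Part~2. Together with \eqref{eq:distance}, this gives \eqref{eq:twosided}. The two bounds are attained by the examples of Appendix~\ref{app:main}, with a minimizing $T$ and a maximizing $i$ respectively.

If $T\in\cA$ and $i\in T\setminus\{\min T\}$, then $\kappa(T)\ge\kappa(\{\min T,i\})\ge\sigma>0$. Since $1\notin T$, we have $|T|-1\le n-2$. Hence $c\ge\sigma/(n-2)$. Restricting the minimum that defines $c$ to pairs gives $c\le\sigma$.\hfill$\square$

\emph{Proof of Corollary~\ref{cor:equality}.} If $\cA\ne\emptyset$, Part~1 follows from \eqref{eq:twosided}. Otherwise the gap is zero and $\cP$ contains every distribution.

For the other parts, note that $\hat S$ is an initial segment when $S$ is a singleton. Adding singletons to $\cF$ therefore leaves $\prec$ unchanged, and both sides of \eqref{eq:oneset} vanish for a singleton.

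Let $\gamma$ be a fractional covering, and let $R_S\ge0$ be the common value of the two sides of \eqref{eq:oneset}. The slack in \eqref{eq:strong} is
\begin{align}\label{eq:slack}
\sum_{S\in\cF}\gamma(S)R_S+\sum_i\Big(\sum_{S\ni i}\gamma(S)-1\Big)H(X_i\mid X_{<i}),
\end{align}
and all its terms are nonnegative. Scale $\gamma$ down until every index has total weight at most $1$, and complete it to a fractional partition by putting weight on singletons. Part~1, applied to this partition, shows that all the $R_S$ vanish if and only if $P\in\cP$. In that case $H(X_i\mid X_{<i})=H(X_i\mid X_{\pa(i)})$, and Part~2 follows from \eqref{eq:slack}.

Finally, let $\prec'$ be an order as in Part~3. Give weight $1/n$ to each of the sets $D_i=\{i\}\cup\{j:j\prec'i\}$, and complete with singletons. Each $D_i$ contains $1$, so $\hat D_i=D_i$. For $j<i$, every $D_{i'}$ that contains $i$ also contains $j$ if and only if $j\prec'i$. Thus the induced order is $\prec'$.\hfill$\square$

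\section{Proof of Theorem~\ref{thm:TV}}\label{app:TV}
Assume $\eta<1$. Fix a power of two $M$ with $\log_M17<\eta/2$ and $M>17$. Put $w=M^2$ and $\mathbb G=\mathbb Z/wM\mathbb Z$, and define $m$ by $2^m=wM$. Let $k$ be even, and put $L=[1:k]^w$ and $b=|L|=k^w$. All asymptotics refer to $k\to\infty$ with $M$ fixed. We use the following claim, whose proof is given at the end.

\begin{claim}\label{claim:separator}
There are a set $J$ of size $N$, with $k<N\le M^{o(b)}$, a family $\cU$ of $k$-element subsets of $J$, with $|\cU|=M^{b(1+o(1))}$, a subset $E$ of $\Omega=\mathbb G^L\times\{0,1\}^J$, and a bijection $\tau:\Omega\to\Omega$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The density $\varepsilon=|E|/|\Omega|$ is at most $(17/M)^b$.
\item For each $\omega\in\Omega$, the point $\tau(\omega)$ is obtained from $\omega$ by flipping the bits in a set $U(\omega)\in\cU$.
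\item Every point obtained from $\omega$ by flipping exactly $k/2$ of the bits in $U(\omega)$ belongs to $E$.
\end{enumerate}
\end{claim}

Take $k$ so large that $\varepsilon\le1/9$.

\emph{The family.} The index set consists of $1$, followed by the elements of $J$, followed by the members of $\cU$. Thus $n=1+N+|\cU|=M^{b(1+o(1))}$. For $t\in J$, let
\begin{align}
S_t=\{1\}\cup(J\setminus\{t\})\cup\{U\in\cU:t\in U\}.
\end{align}
Give weight $1/N$ to each $S_t$ and to each singleton $\{t\}$, $t\in J$. Give weight $1-k/N$ to each singleton $\{U\}$, $U\in\cU$. This is a fractional partition.

Singletons do not contribute to $\kappa$, so $\sigma\ge1/N$. We have $\hat S_t=S_t$, and the intersection of the sets $S_t$ with $t\in U$ is $\{1\}\cup(J\setminus U)\cup\{U\}$, because all members of $\cU$ have the same size. Hence
\begin{align}\label{eq:paU}
\pa(U)=\{1\}\cup(J\setminus U).
\end{align}

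\emph{The random variables.} For $U\in\cU$, form a graph $\Gamma_U$ on $\Omega\setminus E$ by joining two points that differ only in a single bit belonging to $U$. Let $f_U(\omega)$ be the connected component of $\omega$ in $\Gamma_U$. Let $(X_1,X_J)$ be uniform on $\Omega\setminus E$, and put $X_U=f_U(X_1,X_J)$.

\emph{The gap is small.} If $t\in U$, then $X_U$ is a function of $(X_1,X_{J\setminus\{t\}})$, since two distinct points of $\Omega\setminus E$ that agree off $t$ are adjacent in $\Gamma_U$. It follows that
\begin{align}
H(X_{S_t})=H(X_1,X_{J\setminus\{t\}})\le\log|\Omega|-1.
\end{align}
We also have $H(X_t\mid X_{<t})\le1$ and $H(X_U\mid X_{<U})=0$, and the joint entropy is $\log((1-\varepsilon)|\Omega|)$. Therefore
\begin{align}
\Gap(\cF,\gamma)\le\log\frac1{1-\varepsilon}\le2\varepsilon.
\end{align}
By (a), for all large even $k$,
\begin{align}
\frac{\Gap(\cF,\gamma)}{\sigma}\le2N\varepsilon\le M^{-b(1-\eta/2-o(1))}\le n^{-1+\eta}.
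\end{align}

\emph{The distance is large.} Let $Q=\prod_iq_i\in\cP$, and let $P_0,Q_0$ be the marginals of $P,Q$ on $\Omega$. Put $\rho=0$ on $E$, and
\begin{align}
\rho(\omega)=\prod_{U\in\cU}q_U\big(f_U(\omega)\mid\omega_{\pa(U)}\big),\quad\omega\notin E.
\end{align}
The unique support point of $P$ above $\omega\notin E$ has $Q$-probability $Q_0(\omega)\rho(\omega)$. We claim that
\begin{align}\label{eq:conflict}
\rho(\omega)+\rho(\tau(\omega))\le1\quad\text{for all }\omega\in\Omega.
\end{align}
This is clear if either point lies in $E$. Otherwise put $U=U(\omega)$. A path from $\omega$ to $\tau(\omega)$ in $\Gamma_U$ would visit a point that differs from $\omega$ in exactly $k/2$ bits of $U$, which (c) forbids. Thus $f_U(\omega)\ne f_U(\tau(\omega))$. By (b) and \eqref{eq:paU}, the two points agree on $\pa(U)$. Their factors $q_U$ are therefore probabilities of two different outcomes under one distribution, which proves \eqref{eq:conflict}.

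Since $\tau$ is a bijection, summing \eqref{eq:conflict} gives $\sum_\omega\rho(\omega)\le|\Omega|/2$. Consequently,
\begin{align}
1-\dTV(P,Q)&=\sum_{\omega}\min\{P_0(\omega),Q_0(\omega)\rho(\omega)\}\\
&\le\sum_\omega\sqrt{P_0(\omega)\rho(\omega)Q_0(\omega)}\\
&\le\Big(\sum_\omega P_0(\omega)\rho(\omega)\Big)^{1/2}\label{eq:CS}\\
&\le\big(2(1-\varepsilon)\big)^{-1/2}\le\tfrac34,\label{eq:last}
\end{align}
where \eqref{eq:CS} is the Cauchy--Schwarz inequality and \eqref{eq:last} uses $\varepsilon\le1/9$. This proves the theorem, given the claim.

\begin{proof}[Proof of Claim~\ref{claim:separator}]
For $l\in L$ and $j\in[1:k]$, let $\nu_j(l)$ be the number of entries of $l$ equal to $j$. The sets $L_j=\{l:\nu_j(l)>0\}$ cover $L$, and $|L_j|\le wb/k$. A \emph{block} is a pair $\beta=(j,v)$ with $j\in[1:k]$ and $v\in[0:M-1]^{L_j}$. Associate with it the vector $h_\beta\in\mathbb G^L$ that vanishes off $L_j$ and satisfies
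\begin{align}
h_\beta(l)=-2\nu_j(l)v_l,\quad l\in L_j.
\end{align}
Give each block its own $m$ bit positions, and let $J$ be the set of all these positions. Then $k<N\le mkM^{wb/k}=M^{o(b)}$.

Fix a cyclic Gray code, that is, a bijection $g:\{0,1\}^m\to\mathbb G$ such that $g^{-1}(z)$ and $g^{-1}(z+1)$ differ in one bit for every $z\in\mathbb G$. For $\omega=(\xi,x)\in\Omega$, let $x_\beta$ denote the bits of block $\beta$, and put
\begin{align}
y(\omega)=\xi+\sum_\beta g(x_\beta)h_\beta\in\mathbb G^L.
\end{align}
For $z\in\mathbb G$, let $|z|$ be the least absolute value of an integer representative. Define
\begin{align}
E=\Big\{\omega\in\Omega:\sum_{l\in L}|y_l(\omega)|\le2wb\Big\}.
\end{align}
If $\omega$ is uniform on $\Omega$, then $y(\omega)$ is uniform on $\mathbb G^L$. Counting integer vectors of $\ell_1$-norm at most $2wb$ gives
\begin{align}
\varepsilon\le\frac{2^b\binom{(2w+1)b}{b}}{(wM)^b}\le\Big(\frac{2e(2w+1)}{wM}\Big)^b\le\Big(\frac{17}M\Big)^b,
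\end{align}
which is (a).

Given $\omega$, write uniquely $y_l(\omega)=wa_l+r_l$ with $a_l\in[0:M-1]$ and $r_l\in[0:w-1]$. For $j\in[1:k]$, let $\beta_j=(j,(a_l)_{l\in L_j})$. Let $t_j$ be the position in block $\beta_j$ whose flip increases $g(x_{\beta_j})$ by $1$. Put $U(\omega)=\{t_1,\dots,t_k\}$, and let $\tau(\omega)$ be the result of flipping these bits. With $\cU=\{U(\omega):\omega\in\Omega\}$, property (b) holds.

The set $U(\omega)$ determines the vector $a$. Every $a\in[0:M-1]^L$ occurs, and each gives at most $m^k$ sets. Hence $M^b\le|\cU|\le m^kM^b$. Since $k=o(b)$, this is the required estimate for $|\cU|$.

For $B\subseteq[1:k]$, flipping the bits $t_j$ with $j\in B$ changes $y_l$ to
\begin{align}\label{eq:flip}
r_l+a_l\Big(w-2\sum_{j\in B}\nu_j(l)\Big).
\end{align}
For $B=[1:k]$, this is $r_l-wa_l$, whose residue modulo $wM$ determines $r_l$ and $a_l$. So $\tau(\omega)$ determines the blocks $\beta_j$, and we recover $\omega$ by decreasing their Gray code values by $1$. Thus $\tau$ is injective, and hence bijective.

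Finally, let $|B|=k/2$. For $l$ uniform on $L$, the quantity in parentheses in \eqref{eq:flip} is a sum of $w$ independent uniform signs. Its mean absolute value is at most $\sqrt w=M$. The absolute values of the integers \eqref{eq:flip} therefore sum over $l$ to at most $b(w+M^2)=2wb$. This proves (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:projection}}\label{app:projection}
Let $Q=\prod_iq_i\in\cP$, and let $A$ be a down-set of $\prec$. Summing out the coordinates outside $A$ in decreasing order shows that the marginal of $Q$ on $A$ is $\prod_{i\in A}q_i$. Both $\hat S$ and $(<S)$ are down-sets, so on the support of $Q$ we have
\begin{align}\label{eq:conditional}
Q(x_S\mid x_{<S})=\prod_{i\in S}q_i(x_i\mid x_{\pa(i)}).
\end{align}

\emph{Proof of Part 1).} Let $P$ be uniform on $K$. The logarithm of the right side of \eqref{eq:projection} exceeds $\log|K|$ by
\begin{align}
\Gap(\cF,\gamma)+\sum_{S\in\cF}\gamma(S)\big[\log n_S^{\max}-H(X_S\mid X_{<S})\big].
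\end{align}
Every bracket is nonnegative. The bracket for $S$ vanishes exactly when each conditional distribution of $X_S$ given $X_{<S}$ is uniform on $n_S^{\max}$ points. This is equivalent to $P(x_S\mid x_{<S})$ being constant on $K$.

If equality holds in \eqref{eq:projection}, then $P\in\cP$ by Corollary~\ref{cor:equality}, and \eqref{eq:conditional} shows that $Q=P$ has the required property. Conversely, let $Q$ be as in the statement. Since $\gamma$ is a fractional partition,
\begin{align}
Q(x)=\prod_{S\in\cF}\Big(\prod_{i\in S}q_i(x_i\mid x_{\pa(i)})\Big)^{\gamma(S)}
\end{align}
is constant on its support $K$. Hence $Q=P$. The gap vanishes by Corollary~\ref{cor:equality}, and the brackets vanish by \eqref{eq:conditional}.

\emph{Proof of Part 2).} For a $\prec$-box, take $q_i(\cdot\mid x_{\pa(i)})$ to be uniform on $A_i(x_{\pa(i)})$ and apply Part~1.

Now assume equality and the spanning condition, and take $Q$ from Part~1. For every $S\in\cF$, the sum $\sum_{i\in S}\log q_i(x_i\mid x_{\pa(i)})$ is constant on $K$. Each individual term is a fixed linear combination of these sums, so it is also constant on $K$.

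If $x\in K$ and $q_i(a\mid x_{\pa(i)})>0$, then $(x_{<i},a)$ has positive probability under $Q$, and so it extends to a point of $K$. Thus, for every $x\in K$, the distribution $q_i(\cdot\mid x_{\pa(i)})$ is uniform on a set $A_i(x_{\pa(i)})$ whose cardinality $\ell_i$ does not depend on $x$. For values of $x_{\pa(i)}$ that do not occur in $K$, choose any set of cardinality $\ell_i$. By induction on $i$, a vector $x_{[1:i]}$ extends to a point of $K$ if and only if $x_j\in A_j(x_{\pa(j)})$ for all $j\le i$. The case $i=n$ shows that $K$ is a $\prec$-box.\hfill$\square$

\end{document}
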